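\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tta}{\tilde{\tau}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Diversity Bound for Distributed Learning:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the fast-rate risk bound of Liu, Li
and Wang for divide-and-conquer empirical risk minimization. The existing
argument concentrates gradient vectors at every point of a net. We need only
the lower tail of one nonnegative scalar at each point, after which the bound
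follows by completing a square. The bound as originally printed is false, and
we show by examples what has to be corrected. Under the original hypotheses
only the first of its five positive terms is enlarged. The next two keep their
constants, the last two disappear, and the diversity term is unchanged.
\end{abstract}

\section{Introduction}
When a data set is too large for one machine, a common remedy is to split it,
train on the pieces separately, and average the results. This paper concerns
the risk of that average for regularized empirical risk minimization (ERM).

Let $z_1,\ldots,z_N$ be independent examples with a common distribution,
divided into $m$ blocks $\mathcal S_1,\ldots,\mathcal S_m$ of size $n=N/m$. For
a loss $\ell$, a regularizer $r$ and a hypothesis set $\cH$, put
$\nu(f,z)=\ell(f,z)+r(f)$. The local estimates are
\begin{align*}
 \hat f_i\in\argmin_{f\in\cH}\hat R_i(f),\qquad
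 \hat R_i(f)=\frac1n\sum_{z\in\mathcal S_i}\nu(f,z),
\end{align*}
and the output is $\bar f=\frac1m\sum_i\hat f_i$. It is compared with the
minimizer $f_\ast$ over $\cH$ of the risk $R(f)=\E_z\nu(f,z)$.

Averaging was analyzed for smooth parametric problems in \cite{zdw12} and for
kernel ridge regression in \cite{zdw13,lgz17}. Liu, Li and Wang \cite{llw18},
following the single-machine analysis of Zhang, Yang and Jin \cite{zyj17},
stated a high-probability bound that involves the optimal loss
$H_\ast=\E_z\ell(f_\ast,z)$ and the \emph{diversity}
\begin{align*}
 \Delta_{\bar f}=\frac{\eta}{4m^2}\sum_{i\ne j}\|\hat f_i-\hat f_j\|^2 .
\end{align*}
Let $C$ be the $\epsilon$-covering number of $\cH$ and let
$t=\log(4m/\delta)$. The remaining constants are defined in
Section~\ref{sec:assumptions}. Theorem~1 of \cite{llw18} asserts that if
\begin{align}\label{eq:cond}
 m\le\frac{N\eta}{4\tta\log C},
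\end{align}
then, with probability at least $1-\delta$,
\begin{multline}\label{eq:printed}
 R(\bar f)-R(f_\ast)\le\frac{16\tta t}{n^2\eta}
 +\frac{128\tau H_\ast t}{n\eta}+\frac{32\tta^2\epsilon^2}{\eta}\\
 +\frac{64\tta L\epsilon\log C}{n\eta}
 +\frac{64\tta\epsilon^2\log^2C}{n^2\eta}-\Delta_{\bar f}.
\end{multline}

We make two contributions. The main one is a simpler proof. ERM does not need
the empirical gradients to be close to the true ones throughout $\cH$. It is
enough that they are close at $f_\ast$ and that the empirical risk retains a
fixed fraction of the true curvature. Curvature along a segment is a bounded
nonnegative scalar, so the second property is an instance of Chernoff's bound.
This adapts an idea that Carmon, Livni and Yehudayoff \cite{cly23} used for
Lipschitz convex losses.

The second is a correction. Inequality \eqref{eq:printed} cannot be proved
verbatim, because it fails for one-dimensional least squares. The factor
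$\tta t$ in its first term should be $M^2t^2$, where $M$ is a gradient bound,
and exponentially small values of $\delta$ need separate care. We prove the
corrected inequality without the two terms containing $\log C$.

Section~\ref{sec:analysis} states the result and relates it to earlier work.
Section~\ref{sec:examples} gives the counterexamples, and
Section~\ref{sec:conclusion} concludes. The proof is in
Section~\ref{sec:proof}.

\section{Error Analysis of the Averaged Estimate}\label{sec:analysis}
\subsection{Assumptions}\label{sec:assumptions}
Throughout, $\cH$ is a closed convex subset, with more than one point, of a
separable real Hilbert space, and the minimizers above are assumed to exist. We
number the assumptions as in \cite{llw18}.

\begin{assumption}\label{a:strong}
For some $\eta>0$ and all $f,f'\in\cH$,
\begin{align*}
 R(f')\ge R(f)+\ip{\nabla R(f)}{f'-f}+\frac\eta2\|f'-f\|^2 .
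\end{align*}
\end{assumption}
\begin{assumption}\label{a:convex}
For every sample, the empirical risk is convex on $\cH$.
\end{assumption}
\begin{assumption}\label{a:loss}
Each $\ell(\cdot,z)$ is a nonnegative function on the Hilbert space with
$\tau$-Lipschitz gradient, where $\tau>0$.
\end{assumption}
\begin{assumption}\label{a:reg}
The gradient of $r$ is $\tau'$-Lipschitz on $\cH$.
\end{assumption}
\begin{assumption}\label{a:lip}
Each $\nu(\cdot,z)$ is $L$-Lipschitz on $\cH$.
\end{assumption}
\begin{assumption}\label{a:grad}
$\|\nabla\ell(f_\ast,z)\|\le M$ for all $z$.
\end{assumption}

Assumption~\ref{a:strong} is the usual $\eta$-strong convexity. Applied to a
sample of identical examples, Assumption~\ref{a:convex} says that each
$\nu(\cdot,z)$ is convex, a property also used in the proof of
\cite[Lemma~1]{llw18}. Nonnegativity of the loss is not listed in
\cite{llw18}, but it is invoked in the proof of Lemma~2 there. We use it for
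the same purpose, to bound $\|\nabla\ell\|^2$ by a multiple of $\ell$.

We write $\tta=\tau+\tau'$ and $\kappa=\tta/\eta$. The gradients of
$\nu(\cdot,z)$, $\hat R_i$ and $R$ are all $\tta$-Lipschitz on $\cH$, and
therefore $\kappa\ge1$.

\subsection{Fast Rate of Distributed Learning}
Fix a smallest $\epsilon$-net $\mathcal N$ of $\cH$, and suppose that
$C=|\mathcal N|$ is finite. By projecting onto $\cH$, we may take
$\mathcal N\subseteq\cH$.

\begin{theorem}\label{thm:main}
Let $0<\delta<1$, $\epsilon\ge0$ and $t=\log(4m/\delta)$. Under Assumptions
\ref{a:strong}--\ref{a:reg} and \ref{a:grad}, the inequality
\begin{multline}\label{eq:main}
 R(\bar f)-R(f_\ast)\\
 \le\frac{16M^2t^2}{n^2\eta}+\frac{128\tau H_\ast t}{n\eta}
 +\frac{32\tta^2\epsilon^2}{\eta}-\Delta_{\bar f}
\end{multline}
holds with probability at least $1-\delta$ in each of the following cases:
\begin{itemize}
\item[(a)] \eqref{eq:cond} holds with $\log(2mC/\delta)$ in place of $\log C$;
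\item[(b)] \eqref{eq:cond} holds and $\delta\ge2me^{-n/(71\kappa)}$;
\item[(c)] \eqref{eq:cond} and Assumption~\ref{a:lip} hold, and
$M\ge26\kappa L$.
\end{itemize}
\end{theorem}

Since $M$ is only an upper bound, it can always be enlarged. Case (c) therefore
covers every problem and every $m$, $\epsilon$ and $\delta$ admitted in
\cite{llw18}. Cases (a) and (b) allow the smallest $M$ and need no Lipschitz
assumption. Whenever $M^2t\le\tta$, inequality \eqref{eq:main} implies
\eqref{eq:printed} as printed. Taking $\epsilon=1/n$ gives the fast rate.

\begin{corollary}\label{cor:rate}
If Theorem~\ref{thm:main} applies with $\epsilon=1/n$, then with probability at
least $1-\delta$,
\begin{align*}
 R(\bar f)-R(f_\ast)\le
 \mathcal O\left(\frac{H_\ast t}{n}+\frac{t^2}{n^2}\right)-\Delta_{\bar f},
\end{align*}
where the implied constant depends only on $\eta$, $\tta$ and $M$.
\end{corollary}

\subsection{Linear Space}
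For linear predictors whose weights lie in a ball of radius $B$ in
$\mathbb R^d$, comparing volumes gives $C\le(1+2B/\epsilon)^d$. Hence
Corollary~\ref{cor:rate} applies once
\begin{align*}
 n\ge4\kappa\bigl(d\log(1+2Bn)+\log(2m/\delta)\bigr).
\end{align*}
If also $H_\ast=\mathcal O(1/n)$, the excess risk is $\mathcal O(t^2/n^2)$. The
dimension enters only through the required block size, whereas the
corresponding bound in \cite{llw18} has a term of order $d\log n/n^2$.

\subsection{Comparison with Related Work}
The closest proof is that of \cite[Theorem~3]{zyj17}. Its decomposition is
reused in \cite{llw18} and in the later paper \cite{ldw20}. The theorem in
\cite{zyj17} already has a term in $M^2\log^2(2/\delta)$ and a sample-size
condition involving $\delta$, so our corrections restore features of that
result.

In the notation of Section~\ref{sec:proof}, where $f_\ast=0$, the proofs in
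\cite{zyj17,llw18} establish at every net point $p$ the vector estimate
\begin{align*}
 \|T(p)-\hat T_i(p)\|\lesssim\frac{\tta\Lambda\|p\|}{n}
 +\sqrt{\frac{\tta\Lambda\,(R(p)-R(0))}{n}},
\end{align*}
where $\Lambda$ is the logarithmic cost of the union bound. We replace it with
the scalar inequality $\ip{T(p)}{p}\le e\ip{\hat T_i(p)}{p}$. This removes
three parts of their argument.
\begin{itemize}
\item[1)] No vector concentration is needed on the net. Neither is a variance
estimate there, nor the co-coercivity inequality on which that estimate rests.
\item[2)] No square root of the excess risk has to be moved from the net to
$\hat f_i$. That step is where Assumption~\ref{a:lip} entered.
\item[3)] The excess risk never appears on the right-hand side. The six uses of
Young's inequality in \cite{llw18}, and the absorption that follows them,
reduce to maximizing one quadratic and rounding constants.
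\end{itemize}
We keep the averaging step of \cite{llw18} and the use in \cite{zyj17} of
Bernstein's inequality at the single point $f_\ast$. Both papers quote that
inequality. We prove it, by the method of Pinelis and Sakhanenko
\cite{ps86,p94}. Theorem~5 of \cite{zyj17} also dispenses with the Lipschitz
assumption, but it needs $n$ proportional to $\kappa^2$ rather than $\kappa$.

The idea of combining a scalar lower tail on a net with gradient concentration
at the optimum is taken from \cite{cly23}. There it is applied to the Bregman
divergence of a Lipschitz convex loss, and gives excess risk
$\tilde{\mathcal O}(d/n+1/\sqrt n)$. We use the symmetrized divergence, divided
by the squared distance to $f_\ast$. Smoothness and strong convexity then make
the tail bound independent of that distance, which is what permits the $1/n^2$
rate.

Algorithmic stability also gives rates of order $1/n^2$, without covering
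numbers \cite{zlyl24,nn26}. Those results for ERM require curvature of the
losses or of the empirical risk. Here only the population risk is strongly
convex, and $\hat R_i$ may be flat.

\section{Counterexamples to the Printed Bound}\label{sec:examples}
This section is not used in the proof of Theorem~\ref{thm:main}. Fix any
$m\ge1$, and let $\cH=[0,1]$, $z=(x,y)\in\{0,1\}^2$ and
$\ell(f,z)=\frac12(fx-y)^2$. In both examples $R$ is a quadratic with second
derivative $\eta$. The averaging inequality \eqref{eq:average} below is then an
equality, so
\begin{align}\label{eq:lower}
 R(\bar f)-R(f_\ast)+\Delta_{\bar f}\ge\frac{\eta}{2m}(\hat f_1-f_\ast)^2 .
\end{align}

\subsection{The First Term}
Let $r=0$, $x=1$ and $\Pr(y=1)=1/n$. All six assumptions hold with
$\eta=\tau=\tta=L=M=1$, and we have $f_\ast=1/n$ and $H_\ast\le1/(2n)$. Fix an
integer $k$, and take $\delta=1/(3\,k!)$ and $\epsilon=n^{-2}$. Then
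$C\le n^2$, so \eqref{eq:cond}, and even condition (a), holds for large $n$.

The estimate $\hat f_1$ is the mean of the labels in $\mathcal S_1$. As
$n\to\infty$, the probability that $\hat f_1=k/n$ tends to
$1/(e\,k!)>\delta$. On that event the right side of \eqref{eq:lower} equals
$(k-1)^2/(2mn^2)$, while the five positive terms of \eqref{eq:printed} sum to
at most $(80t+o(1))/n^2$. Since $t=\mathcal O(k\log k)$, inequality
\eqref{eq:printed} fails when $k$, and then $n$, is large.

The same computation rules out every first term $At^\alpha/n^2$ with $\alpha<2$
and $A$ depending only on $\eta,\tau,\tau',L,M$. The exponent of $t$ in the
first term of \eqref{eq:main} is therefore optimal.

\subsection{The Confidence Level}
Let $y=0$, let $x$ be a fair coin, and let $r(f)=(1-f)^2/(2n)$. The assumptions
hold with $\tau=L=1$, $\tau'=1/n$, $\eta=1/2+1/n$ and $M=f_\ast=2/(n+2)$, and
we have $H_\ast\le n^{-2}$. Take $\epsilon=1/n$ and $\delta=2^{-n-1}$. Then
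$C\le n$, condition \eqref{eq:cond} holds for large $n$, and
$t=\mathcal O(n)$. Every positive term of \eqref{eq:printed} and of
\eqref{eq:main} tends to zero.

With probability $2^{-n}>\delta$, however, all inputs in $\mathcal S_1$ vanish.
Then $\hat f_1=1$, and the right side of \eqref{eq:lower} tends to $1/(4m)$.
Thus, even with the first term corrected, \eqref{eq:cond} must be accompanied
by a proviso such as those in (a)--(c).

\section{Conclusion}\label{sec:conclusion}
The diversity bound rests on two facts about each block: its gradient is
accurate at the optimum, and it retains a $1/e$ fraction of the curvature
between the optimum and each net point. Using only these facts shortens the
proof and takes the covering number out of the bound.

\section{Proof}\label{sec:proof}
\subsection{The Key Idea}
Translate the space so that $f_\ast=0$. Apply Assumption~\ref{a:strong} with
$f=\bar f$ and $f'=\hat f_i$, and average over $i$. The linear terms cancel,
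and $\sum_{i\ne j}\|\hat f_i-\hat f_j\|^2=2m\sum_i\|\hat f_i-\bar f\|^2$.
Therefore
\begin{align}\label{eq:average}
 R(\bar f)\le\frac1m\sum_{i=1}^mR(\hat f_i)-\Delta_{\bar f},
\end{align}
and it remains to bound the excess risk of each $\hat f_i$. Define
\begin{align*}
 T(f)&=\nabla R(f)-\nabla R(0), & Q(f)&=\ip{T(f)}{f},\\
 \hat T_i(f)&=\nabla\hat R_i(f)-\nabla\hat R_i(0), &
 \hat Q_i(f)&=\ip{\hat T_i(f)}{f},
\end{align*}
and $\gamma_i=\|\nabla\hat R_i(0)-\nabla R(0)\|$. At a net point $p$ near
$\hat f_i$, the number $Q(p)$ controls the excess risk, while the optimality of
$\hat f_i$ forces $\hat Q_i(p)$ to be small. It is enough to compare these two
numbers in one direction, up to a constant factor.

\subsection{Proof of Theorem \ref{thm:main}}
We use two tail bounds, which are proved in the next two subsections.

\begin{lemma}\label{lem:curv}
For each fixed $p\in\cH$,
\begin{align*}
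 \Pr\bigl(Q(p)>e\,\hat Q_i(p)\bigr)\le e^{-(1-2/e)n/\kappa}.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:grad}
For each $t>0$, with probability at least $1-2e^{-t}$,
\begin{align}\label{eq:grad}
 \gamma_i\le\frac{2Mt}{3n}+2\sqrt{\frac{\tau H_\ast t}{n}} .
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider first cases (a) and (b). Since $1-2/e>1/4+1/71$, each of them implies
$mCe^{-(1-2/e)n/\kappa}\le\delta/2$. Also $2me^{-t}=\delta/2$. Hence, with
probability at least $1-\delta$, both \eqref{eq:grad} and
$Q(p)\le e\hat Q_i(p)$ hold for all $i$ and all $p\in\mathcal N$. We work on
this event.

Fix $i$, drop it from the notation, and write $f=\hat f_i$. Choose
$p\in\mathcal N$ with $\|f-p\|\le\epsilon$, and put
\begin{align*}
 \rho=\|p\|,\qquad b=\tta\epsilon,\qquad a=\ip{\nabla R(0)}{f}.
\end{align*}
Here $a\ge0$, because $0$ minimizes $R$ over $\cH$.

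Smoothness between $p$ and $f$, and strong convexity between $p$ and $0$, give
\begin{align}
 R(f)-R(0)&\le\ip{\nabla R(p)}{f}+\frac{b\epsilon}{2}-\frac\eta2\rho^2
 \nonumber\\
 &\le a+Q(p)+b\rho+\frac{b\epsilon}{2}-\frac\eta2\rho^2,\label{eq:pop}
\end{align}
where the second line uses $\ip{T(p)}{f-p}\le b\rho$.

On the empirical side, we have the identity
\begin{multline*}
 \hat Q(f)-\hat Q(p)=\ip{\hat T(f)-\hat T(p)}{f-p}\\
 +\ip{\hat T(f)-\hat T(p)}{p}+\ip{\hat T(p)}{f-p}.
\end{multline*}
The first term is nonnegative by convexity, and each of the others is at least
$-b\rho$. Optimality of $f$ gives $\ip{\nabla\hat R(f)}{f}\le0$, and hence
$a+\hat Q(f)\le\gamma\|f\|$. Consequently
\begin{align}\label{eq:emp}
 a+Q(p)\le e\bigl(a+\hat Q(p)\bigr)\le e\gamma(\rho+\epsilon)+2eb\rho .
\end{align}

Insert \eqref{eq:emp} into \eqref{eq:pop}, maximize over $\rho$, and use
$\eta\epsilon\le b$:
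\begin{align*}
 \eta\bigl(R(f)-R(0)\bigr)
 &\le\tfrac12\bigl(e\gamma+(2e+1)b\bigr)^2+e\gamma b+\tfrac12b^2\\
 &\le4\gamma^2+21\gamma b+22b^2\\
 &\le16\gamma^2+32b^2 .
\end{align*}
The last step holds because $21^2\le4\cdot12\cdot10$. By \eqref{eq:grad} and
$(x+y)^2\le2x^2+2y^2$,
\begin{align*}
 16\gamma^2\le\frac{16M^2t^2}{n^2}+\frac{128\tau H_\ast t}{n}.
\end{align*}
Together with \eqref{eq:average}, this proves \eqref{eq:main}.

In case (c) we may assume that (b) fails, so that $t>n/(71\kappa)$. The first
term of \eqref{eq:main} is then at least $16(26/71)^2L^2/\eta\ge2L^2/\eta$.
Every $f\in\cH$ satisfies $\frac\eta2\|f\|^2\le R(f)-R(0)\le L\|f\|$, and hence
$R(f)-R(0)\le2L^2/\eta$. By \eqref{eq:average}, inequality \eqref{eq:main}
holds for every sample.
\end{proof}

\subsection{Proof of Lemma \ref{lem:curv}}
\begin{proof}
We may assume that $p\ne0$. By convexity and smoothness of $\nu(\cdot,z)$, the
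variable
\begin{align*}
 X(z)=\frac{\ip{\nabla\nu(p,z)-\nabla\nu(0,z)}{p}}{\tta\|p\|^2}
\end{align*}
lies in $[0,1]$. By strong convexity, its mean $\mu=Q(p)/(\tta\|p\|^2)$ is at
least $1/\kappa$. We follow Chernoff's argument \cite{c52}. Since
$e^{-x}\le1-(1-1/e)x$ on $[0,1]$, Markov's inequality gives
\begin{align*}
 \Pr\Bigl(\sum_{z\in\mathcal S_i}X(z)<\frac{n\mu}{e}\Bigr)
 &\le e^{n\mu/e}\bigl(\E e^{-X}\bigr)^n\\
 &\le e^{-(1-2/e)n\mu}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma \ref{lem:grad}}
\begin{proof}
Let $g=\nabla\ell(0,z)$. Assumption~\ref{a:loss} gives the familiar
self-bounding inequality (compare \cite{sst10})
\begin{align*}
 0\le\ell(-g/\tau,z)\le\ell(0,z)-\|g\|^2/(2\tau).
\end{align*}
Thus $\xi=g-\E g$ satisfies $\E\|\xi\|^2\le2\tau H_\ast$ and $\|\xi\|\le2M$.
The regularizer cancels in $\gamma_i$, so $n\gamma_i$ is the norm of a sum of
$n$ independent copies of $\xi$. If $H_\ast=0$, this sum vanishes almost
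surely, so assume that $H_\ast>0$.

For vectors $u,v$, write $\ip uv=c\|u\|\|v\|$ with $|c|\le1$. Then $\|u+v\|^2$
is the average of $(\|u\|\pm\|v\|)^2$ with weights $(1\pm c)/2$. The function
$\cosh\sqrt s=\sum_ks^k/(2k)!$ is convex for $s\ge0$, so
\begin{align*}
 \cosh\|u+v\|
 &\le\cosh\|u\|\cosh\|v\|+c\sinh\|u\|\sinh\|v\|\\
 &\le\bigl(e^{\|v\|}-\|v\|\bigr)\cosh\|u\|+c\|v\|\sinh\|u\|.
\end{align*}
The second line follows by multiplying $c\sinh\|u\|\le\cosh\|u\|$ by
$\sinh\|v\|-\|v\|\ge0$. For fixed $u$, the last term is linear in $v$, so it
has mean zero when $v$ is centered.

Put $w=\sqrt{n\tau H_\ast/t}$ and $\lambda=(2M/3+w)^{-1}$. Add the copies of
$\lambda\xi$ one at a time, and use $e^x-x\le1+\frac{x^2}{2(1-x/3)}$ for
$0\le x<3$:
\begin{align*}
 \E\cosh(\lambda n\gamma_i)
 &\le\Bigl(\E\bigl[e^{\lambda\|\xi\|}-\lambda\|\xi\|\bigr]\Bigr)^n\\
 &\le\exp\left(\frac{n\lambda^2\tau H_\ast}{1-2\lambda M/3}\right)
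 =e^{\lambda wt}.
\end{align*}
Since $\cosh x\ge e^x/2$, Markov's inequality shows that $n\gamma_i$ exceeds
$t/\lambda+wt=2Mt/3+2\sqrt{n\tau H_\ast t}$ with probability at most $2e^{-t}$.
\end{proof}

\end{document}
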